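# Integer Programming by Augmentation, Independently of the Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable convex integer programs can be solved by repeatedly calling an oracle for the best step along the Graver basis. The known polynomial bounds on the number of calls depend on the values of the objective, and the bounds that avoid these values are exponential in the input length. We show that the dependence on the objective is unnecessary. For every matrix and every real-valued separable convex function given by comparisons, $O(n^4\log^5(2nN))$ calls suffice, where $n$ is the number of variables and $N$ is the largest range of a variable. We also show that a point within distance $\varepsilon$ of an optimum of the continuous relaxation can be found in polynomial time from comparisons alone. Consequently, the number of calls can be bounded in terms of the constraint matrix only. In contrast, greedy augmentation can take exponentially many steps, and so can every deterministic algorithm whose augmentation oracle is approximate.

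## 1 Introduction

We consider the problem

$$\min\{f(x)\mid Ax=b,\ l\le x\le u,\ x\in\mathbb Z^n\},\tag{IP}$$

where $A\in\mathbb Z^{m\times n}$, the vectors $b,l,u$ are integral and finite, and $f(x)=\sum_i f_i(x_i)$ with each $f_i\colon\mathbb R\to\mathbb R$ convex. The function $f$ is given by an oracle that decides whether $f(x)\le f(y)$. Let $N:=\max\{1,\|u-l\|_\infty\}$.

Eisenbrand, Hunkenschröder, Klein, Koutecký, Levin and Onn [4] base their algorithms for (IP) on the following subproblem, in which $\mathcal G(A)$ is the Graver basis of $A$.

> **(AugIP)** Given bounds, a separable convex objective, a feasible point $x$ and $\lambda\in\mathbb N$, find a feasible point of $x+\lambda\mathbb Z^n$ that is at least as good as every feasible $x+\lambda g$ with $g\in\mathcal G(A)\cup\{0\}$.

If $f$ is integer-valued and varies by at most $f_{\max}$ on the box, then $O(n\log N\log f_{\max})$ calls to an (AugIP) oracle solve (IP). For linear $f$, the term $f_{\max}$ is removed in [4] by passing to an equivalent objective with small values. The same paper proves that this fails for separable convex $f$: every equivalent objective may need $\Omega(nN)$ bits.

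That lower bound concerns one method of analysis. We ask whether the obstacle lies in the problem itself. *Does (IP) reduce to (AugIP) in polynomial time, whatever the objective is?* Our main result says that it does.

**Theorem 1.** *Given a feasible point, (IP) can be solved deterministically with $O(n^4\log^5(2nN))$ calls to an (AugIP) oracle for $A$ and as many comparisons of $f$ at integer points. The remaining work takes time polynomial in the encoding length $\langle A,b,l,u\rangle$.*

The second result needs no augmentation oracle. A feasible point of the continuous relaxation of (IP) is *$\varepsilon$-accurate* if its $\ell_\infty$-distance from some optimum of the relaxation is at most $\varepsilon$.

**Theorem 2.** *Using comparisons of $f$ at rational points, one can find an $\varepsilon$-accurate solution of the relaxation, or detect infeasibility, in time polynomial in $\langle A,b,l,u,\varepsilon\rangle$.*

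Let $\Delta\ge1$ be a given upper bound on the absolute values of the subdeterminants of $A$, such as Hadamard's. In [4, Section 3.2], the number of calls for a linear objective is bounded by a polynomial in $\langle A\rangle$. The two theorems extend this to all separable convex objectives.

**Corollary 3.** *(IP) can be solved in polynomial oracle time with $O(n^4\log^5(2n\Delta))$ calls to (AugIP), a number independent of $f,b,l,u$.*

Two natural simplifications of Theorem 1 are false. First, always taking the best Graver step can require $2N$ steps, already for a totally unimodular matrix with five columns (Theorem 18). Second, the convergence analysis of [4] needs only *halflings*, steps that gain at least half as much as the best Graver step. With an oracle for halflings, every deterministic algorithm needs $2^{\Omega(n)}$ queries on instances with $\log N=O(n)$ (Theorem 19).

The main idea behind Theorem 1 is that the algorithm may discard the optimum. Suppose that the slope of some $f_i$ jumps by more than the current optimality gap. We show that, under suitable conditions, one can solve the problem on one side of the jump and afterwards recover a global optimum by a single Graver step. If a box contains no such jump, then $f$ is almost linear there and augmentation converges quickly. Jumps are detected by shifting two feasible points by the same unit vector and checking whether their order reverses. A reweighting scheme chooses the boxes to examine.

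### 1.1 Related Work

**The model.** As in [4], the (AugIP) oracle belongs to the matrix $A$ and accepts any separable convex objective, presented by comparisons on the integer points of the box. Our algorithms never see a value of $f$, so their time bounds count bit operations. Table 1 compares the numbers of calls; $g_\infty$ is the largest $\ell_\infty$-norm in $\mathcal G(A)$.

| Method | Calls to (AugIP) |
|---|---|
| Halflings, integer-valued $f$ [4] | $O(n\log N\log f_{\max})$ |
| Equivalent objective [4, 10] | $O(n^2N\log^2(2nN))$ |
| Scaling and equivalent objective [4] | $O(n^3g_\infty\log^2(2ng_\infty)\log N)$ |
| Theorem 1 | $O(n^4\log^5(2nN))$ |
| Corollary 3 | $O(n^4\log^5(2n\Delta))$ |

*Table 1. Both $N$ and $g_\infty$ can be exponential in the input length.*

**Integer programs.** Hemmecke, Onn and Weismantel [7] proved that greedy Graver augmentation is polynomial when a bound on the values of $f$ is part of the input. Equivalent objectives go back to Frank and Tardos [5], and Levin [10] sharpened the bounds of [4] on their size. For bounded treedepth and coefficients, Hunkenschröder, Koutecký, Levin and Vu [9] obtain near-optimal running times independent of $f$ through scaling, proximity and sensitivity. There $g_\infty$ is bounded, and we do not improve those running times. To our knowledge, no objective-independent polynomial bound on the number of calls was known for general matrices.

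**The relaxation.** Hochbaum and Shanthikumar [8] introduced $\varepsilon$-accuracy and gave an algorithm polynomial in $\Delta$. Chubanov [1] gave a polynomial algorithm for all matrices and polynomially computable objectives. Cui, Li and Miao [3] recently extended Tardos's theorem to separable convex quadratics. All of these compute with values or coefficients of $f$. The comparison-based method of [4, Section 3.7] makes a number of (AugIP) calls proportional to a Graver norm. The new point in Theorem 2 is that comparisons suffice in polynomial time. Its proof also answers the remark in [4, Section 3.3] on whether the ellipsoid method can deliver $\varepsilon$-accuracy.

**Borrowed techniques.** The counting argument in Lemma 11 is a variant of a lemma of Goemans, reported by Radzik [12]. The reweighting follows Clarkson [2]. Obtaining cutting planes without derivatives goes back to Nemirovski and Yudin [11], and fixing one variable per approximate solve to Tardos [14].

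**Organization.** Section 2 proves Theorem 1 and Section 3 proves Theorem 2. Section 4 derives Corollary 3 and further consequences. Section 5 contains the lower bounds.

## 2 An Algorithm for IP Independent of the Objective

Put $L:=\log_2(2nN)$. In this section, a *box* $Q=Q_1\times\dots\times Q_n$ is a product of integer intervals contained in $[l,u]$. Let $S(Q):=\{x\in Q\mid Ax=b\}$. An *optimum of $Q$* is a minimizer of $f$ on $S(Q)$, and

$$\operatorname{gap}_Q(x):=f(x)-\min_{S(Q)}f.$$

We drop the subscript when $Q$ is clear. The slopes $\partial_i(t):=f_i(t+1)-f_i(t)$ are nondecreasing in $t$. Gaps and slopes occur only in the analysis.

We write $h\sqsubseteq v$ if $h_iv_i\ge0$ and $|h_i|\le|v_i|$ for all $i$. The Graver basis consists of the $\sqsubseteq$-minimal nonzero integer vectors in $\ker A$. If $x,y\in S(Q)$ and $h\sqsubseteq y-x$ is an integer vector in $\ker A$, then $x+h$ and $y-h$ lie in $S(Q)$.

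Sections 2.1–2.4 develop the ingredients of Theorem 1, and Section 2.5 combines them.

### 2.1 Iterative Augmentation

**Proposition 4 (Positive sums [13], see [4, Section 2.1]).** *Every integer $v\in\ker A$ is a sum of at most $2n$ vectors $\lambda_jg_j\sqsubseteq v$ with $\lambda_j\in\mathbb N$ and $g_j\in\mathcal G(A)$.*

**Proposition 5 (Halflings [4, Section 2.1]).** *Let $x\in S(Q)$. One call with $\lambda=1$ decides whether $x$ is optimal. The best answer to the calls with $\lambda=1,2,4,\dots\le N$ has gap at most $(1-\frac1{4n})\operatorname{gap}(x)$.*

The proof of this contraction does not use integrality of $f$. Thus $O(nL\log C)$ calls divide the gap by at least $C\ge 2$; we call this *improving by the factor $C$*.

Given $x\in S(Q)$ and a box $T\subseteq Q$, we can apply this to the objective $\sum_i\operatorname{dist}(x_i,T_i)$, whose values are integers in $[0,nN]$. Hence $O(nL^2)$ calls find a point of $S(T)$ or show that there is none.

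**Lemma 6 (Exchange).** *If $x,y,h\in\mathbb R^n$ and $h\sqsubseteq y-x$, then*

$$f(x+h)+f(y-h)\le f(x)+f(y).$$

*If the vectors are integral and $0<h_i<y_i-x_i$, then the right side exceeds the left by at least $\partial_i(y_i-1)-\partial_i(x_i)$.*

*Proof.* The inequality holds in each coordinate by convexity. In the second case, coordinate $i$ contributes

$$\sum_{t=y_i-h_i}^{y_i-1}\partial_i(t)-\sum_{t=x_i}^{x_i+h_i-1}\partial_i(t)$$

to the difference. Remove the last term of the first sum and the first term of the second. Since $y_i-h_i\ge x_i+1$, the rest of the first sum dominates the rest of the second term by term. ∎

### 2.2 Finding Good Points with a Prescribed Coordinate

The algorithm maintains a box $Q$ and an *incumbent* $x\in S(Q)$. The box only shrinks, and $f(x)$ never increases. A point $w\in S(Q)$ is *live* if $f(w)\le f(x)$. For a fixed coordinate $i$, a value $t$ is *dead* if no live point has $w_i=t$. Dead values stay dead, and all optima of the current box are live.

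**Lemma 7 (Visit).** *Given $i$ and an interval $I\subseteq Q_i$, one can use $O(nL^2)$ calls to replace the incumbent by a point with at most a quarter of its gap, so that afterwards either $x_i\in I$ or all values in $I$ are dead.*

*Proof.* Let $\tau:=\lceil4nL\rceil$. Improve $x$ by the factor $4$ to obtain $x'$, and improve $x'$ by the factor $\tau+1$ to obtain $x''$. Starting from $z:=x''$, we walk towards $I$. We describe the case $z_i<\min I$; the case $z_i>\max I$ is symmetric.

Let $\delta:=\min I-z_i$ and $J:=[z_i+\lceil \delta/(4n)\rceil,\max I]$. For every power of two $\lambda\le N$, call the oracle at $z$ with the objective

$$v\mapsto f(v)+M\operatorname{dist}(v_i,J),$$

where $M$ exceeds the variation of $f$ on $Q$. We need not know $M$: to compare two points, compare their distances and break ties by $f$. Move $z$ to the best answer whose $i$-th coordinate lies in $J$. If there is none, the walk fails. Each move multiplies the distance to $I$ by at most $1-1/(4n)$, so the walk fails or reaches $I$ within $\tau$ moves.

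If it reaches a point $z$ with $z_i\in I$ and $f(z)\le f(x')$, make $z$ the incumbent. Otherwise make $x''$ the incumbent. We must show that $I$ is dead in the latter case.

Suppose that $w\in S(Q)$ satisfies $w_i\in I$ and $f(w)\le f(x'')$. At any point $z$ of the walk with $z_i<\min I$, decompose $w-z$ by Proposition 4. Take the summand with the largest $i$-th entry and round its multiplier down to a power of two. This gives $h=\lambda g\sqsubseteq w-z$ with $h_i\ge \delta/(4n)$, so $z_i+h_i\in J$. By Lemma 6 and $\operatorname{gap}(w-h)\ge0$,

$$\operatorname{gap}(z+h)\le\operatorname{gap}(z)+\operatorname{gap}(w).$$

Hence the walk does not fail, and it ends with gap at most $(\tau+1)\operatorname{gap}(x'')\le\operatorname{gap}(x')$. Its endpoint would therefore have been accepted. ∎

**Lemma 8 (Nearest value).** *Given $i$ and $s\in Q_i$, $O(L)$ visits either show that all values at most $s$ are dead, or produce a point $p$ with $p_i\le s$ such that all values in $(p_i,s]$ are dead. The point $p$ is the incumbent after one of these visits. The symmetric statement holds for values at least $s$.*

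*Proof.* Start with $J:=[\min Q_i,s]$. While $J$ is nonempty, visit its upper $\lceil|J|/2\rceil$ values. If they are declared dead, remove them from $J$. Otherwise record the incumbent as $p$ and remove all values at most $p_i$ from $J$. Each visit at least halves $|J|$. Return the last recorded point; if there is none, all values at most $s$ are dead. ∎

### 2.3 Cutting at a Jump of the Slope

A *cut at $k$* in coordinate $i$ replaces $Q$ by one of the boxes $\{v\in Q\mid v_i\le k\}$ and $\{v\in Q\mid v_i\ge k+1\}$, namely the one containing the incumbent. Call this box $Q'$. The cut is *safe* if, for every optimum $x'$ of $Q'$, some $x'+g$ with $g\in\mathcal G(A)\cup\{0\}$ is an optimum of $Q$.

After a safe cut, one call with $\lambda=1$ turns an optimum of $Q'$ into an optimum of $Q$. A cut that removes only dead values is clearly safe. The next lemma gives safe cuts that may remove every optimum.

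**Lemma 9 (Jump).** *Let $\alpha\le k<\beta$ be integers such that all values strictly between $\alpha$ and $\beta$ are dead in coordinate $i$. If the incumbent satisfies $x_i\le k$ and*

$$\partial_i(\beta)-\partial_i(\alpha)>\operatorname{gap}_Q(x),$$

*then the cut at $k$ is safe.*

*Proof.* Let $x'$ be an optimum of $Q'$ and $y$ an optimum of $Q$. The point $x'$ is live, so $x'_i\le\alpha$. If $y\in Q'$, take $g=0$. Otherwise, Proposition 4 gives $g\in\mathcal G(A)$ with $g\sqsubseteq y-x'$ and $g_i>0$. By Lemma 6,

$$\operatorname{gap}_Q(x'+g)+\operatorname{gap}_Q(y-g)\le\operatorname{gap}_Q(x').\tag{1}$$

In particular, $y-g$ is live.

Suppose that $y-g\notin Q'$. Then $y_i-g_i\ge\beta$, so $0<g_i<y_i-x'_i$ and $y_i-1\ge\beta$. By the second part of Lemma 6, inequality (1) has slack at least

$$\partial_i(y_i-1)-\partial_i(x'_i)\ge\partial_i(\beta)-\partial_i(\alpha)>\operatorname{gap}_Q(x').$$

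This is impossible, since its left side is nonnegative.

Thus $y-g\in S(Q')$, and so $\operatorname{gap}_Q(y-g)\ge\operatorname{gap}_Q(x')$. Now (1) gives $\operatorname{gap}_Q(x'+g)=0$. ∎

We next show how to find such a cut by comparisons.

**Lemma 10 (Split).** *Let $s<t$ be values in $Q_i$, and let $\gamma$ be the current gap. There is a procedure that either*

1. *uses $O(nL^3)$ calls, leaves $Q$ unchanged, and certifies $\partial_i(t)-\partial_i(s)\le\gamma$, or*
2. *uses $O(nL^4)$ calls and makes a safe cut at some $k$ with $s\le k<t$.*

*Proof.* We first define a *test* of the pair $(s,t)$. Apply Lemma 8 to the values at most $s$, and then to the values at least $t$. If the former are all dead, cut at $s$; if the latter are all dead, cut at $t-1$. Such a cut is safe and ends the procedure.

Otherwise we have points $p,q$ with $p_i\le s<t\le q_i$, and the values in $(p_i,s]\cup[t,q_i)$ are dead. Since $q$ comes from a later visit than $p$, we have $\operatorname{gap}(q)\le\operatorname{gap}(p)/4$. Compare the points $p+e_i$ and $q+e_i$, which need not be feasible. They satisfy

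$$f(q+e_i)-f(p+e_i)=\big(\partial_i(q_i)-\partial_i(p_i)\big)-\big(f(p)-f(q)\big).$$

Call the test *flat* if this is nonpositive and *bent* otherwise. Then

$$\text{flat:}\quad\partial_i(q_i)-\partial_i(p_i)\le\operatorname{gap}(p),\qquad\qquad\text{bent:}\quad\partial_i(q_i)-\partial_i(p_i)>3\operatorname{gap}(q).\tag{2}$$

A test costs $O(nL^3)$ calls. If the first test is flat, we have outcome 1.

Suppose that the test of $(s,t)$ was bent, with points $p,q$, and that $t>s+1$. Let $r:=\lfloor(s+t)/2\rfloor$, and test $(s,r)$ and $(r,t)$. We claim that they cannot both be flat. Because dead values stay dead, the left point of the first test has $i$-th coordinate at most $p_i$. Likewise, the right point of the second has $i$-th coordinate at least $q_i$. All new points have gap at most $\operatorname{gap}(q)$. Two flat outcomes would therefore give

$$\partial_i(r)-\partial_i(p_i)\le\operatorname{gap}(q)\quad\text{and}\quad\partial_i(q_i)-\partial_i(r)\le\operatorname{gap}(q),$$

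contradicting (2).

Continue with a bent half. After $O(L)$ tests we have either made a cut or obtained a bent test of a pair $(k,k+1)$. For its points $p,q$, all values strictly between $p_i$ and $q_i$ are dead. Visit $[\min Q_i,k]$ and cut at $k$. If the interval was declared dead, the cut removes only dead values. Otherwise $x_i\le k$, and by (2) Lemma 9 applies with $\alpha=p_i$ and $\beta=q_i$. ∎

### 2.4 Almost Linear Boxes

For a box $T=\prod_i[s_i,t_i]$, let $\sigma(T):=\max_i(\partial_i(t_i)-\partial_i(s_i))$. Augmentation reaches accuracy about $\sigma(T)$ quickly, however large the initial gap is.

**Lemma 11 (Almost linear convergence).** *From any point of $S(T)$, $O(n^2L^2)$ calls yield $z\in S(T)$ with $\operatorname{gap}_T(z)\le2nN\sigma(T)$.*

*Proof.* Let $R:=5nN$. Improve $2n$ times in $T$ by the factor $3R$, obtaining $z^1,\dots,z^{2n}$, and return $z^{2n}$.

Suppose that its gap exceeds $2nN\sigma(T)$. Let $y$ be an optimum of $T$, and put $c_i:=\partial_i(s_i)$. The function $v\mapsto f(v)-cv$ varies by at most $nN\sigma(T)$ on $T$. Hence the numbers $\nu_j:=c(z^j-y)$ satisfy

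$$\tfrac12\operatorname{gap}_T(z^j)\le\nu_j\le\tfrac32\operatorname{gap}_T(z^j),$$

and so $0<\nu_{j+1}\le\nu_j/R$.

It follows that the $R^{2n}$ vectors $\sum_ja_j(z^j-y)$ with $a_j\in\{0,\dots,R-1\}$ have distinct inner products with $c$. They are integer vectors with entries at most $2nRN$ in absolute value. Thus $R^{2n}\le(4nRN+1)^n$, which is false for $R=5nN$. ∎

### 2.5 The Proof

*Proof of Theorem 1.* Start with $Q=[l,u]$ and the given incumbent. Every value $t\in Q_i$ carries a weight $\mu_i(t)$, initially $1$. Let $W_i$ be the total weight of $Q_i$. Repeat the following round.

1. For each $i$, let $s_i$ be the smallest value such that the values at most $s_i$ weigh more than $W_i/(4n)$. Let $t_i$ be the largest value such that the values at least $t_i$ weigh more than $W_i/(4n)$. Then $s_i\le t_i$. Put $T:=\prod_i[s_i,t_i]$.
2. Decide whether $S(T)$ is empty. If it is not, compute $z$ by Lemma 11, and make it the incumbent if $f(z)<f(x)$.
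3. If $x$ is an optimum of $Q$, leave the loop. Otherwise improve it in $Q$ by the factor $4nN$.
4. Apply Lemma 10 to each pair $s_i<t_i$ in turn. As soon as a cut is made, end the round.
5. If no cut was made, double $\mu_i(t)$ for all $i$ and all $t\in Q_i\setminus[s_i,t_i]$.

After leaving the loop, undo the cuts in reverse order, using one call for each. All cuts are safe, so the result is an optimum of (IP).

*Claim. If a round reaches step 5, then $T$ contains no live point.*

Let $\Gamma>0$ be the gap in $Q$ after step 2. After step 3 the gap is at most $\Gamma/(4nN)$, so step 4 certifies $\sigma(T)\le\Gamma/(4nN)$. If $w\in T$ were live, then step 2 would have computed a point $z$ with

$$\Gamma\le\operatorname{gap}_Q(z)\le\operatorname{gap}_Q(w)+2nN\sigma(T)\le\frac\Gamma4+\frac\Gamma2.$$

This contradiction proves the claim.

Suppose that $K$ rounds have been completed, and let $w$ be the incumbent at that moment. It was live throughout these rounds. Consider

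$$\Phi:=\prod_{i=1}^n\frac{W_i}{\mu_i(w_i)}.$$

Initially $\Phi\le(N+1)^n$, and $\Phi\ge1$ at all times.

A cut removes all values at most $s_i$ or all values at least $t_i$ in some coordinate. It therefore multiplies $\Phi$ by at most $1-1/(4n)$. In step 5, each $W_i$ grows by a factor of at most $1+1/(2n)$, while by the claim some $\mu_i(w_i)$ doubles. This multiplies $\Phi$ by at most $\sqrt e/2<5/6$. Every round thus multiplies $\Phi$ by at most $1-1/(6n)$, and

$$K\le6n^2\ln(N+1).$$

A round uses $O(n^2L^3+nL^4)$ calls, so the total is $O(n^4L^5)$. The algorithm makes $O(1)$ comparisons per call. Each $\mu_i$ is a step function with at most $2K+1$ steps and values at most $2^K$, so the weights can be maintained in polynomial time. ∎

## 3 A Relaxation Oracle from Comparisons

In this section, $P=\{x\in\mathbb R^n\mid Ax=b,\ l\le x\le u\}$ is nonempty and the bounds may be rational. A coordinate is *free* if it is not constant on $P$. A *level set* is a nonempty set of the form $\{x\in P\mid f(x)\le\zeta\}$; it contains all optima.

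The ellipsoid method will produce a level set of small volume. For a general convex function, such a set need not determine any coordinate of an optimum. For a separable function it does.

### 3.1 Level Sets and Proximity

**Lemma 12 (Fat level sets).** *Suppose that every free coordinate ranges over an interval of length at least $\omega$ on a level set $K$. Then $K$ contains an $\ell_\infty$-ball of radius $\omega/(2n^2)$ within the affine hull of $P$.*

*Proof.* Let $y$ be an optimum. By Lagrangian duality there is $\pi\in\mathbb R^m$ such that $y$ minimizes $f(x)-\pi Ax$ subject only to $l\le x\le u$. The functions

$$\tilde f_i(t):=f_i(t)-f_i(y_i)-(\pi A)_i(t-y_i)$$

are therefore nonnegative on $[l_i,u_i]$. Their sum $\tilde f$ equals $f-f(y)$ on $P$.

Write $K=\{x\in P\mid\tilde f(x)\le\gamma\}$, and let $B$ be the smallest real box containing $K$. Each $\tilde f_i$ is at most $\gamma$ on $B_i$, so $\tilde f\le n\gamma$ on $B$. By convexity,

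$$y+\tfrac1n\big((P\cap B)-y\big)\subseteq K.$$

Choose $2n$ points of $K$ attaining the minimum and maximum of each coordinate. For every free $i$, their average has distance at least $\omega/(2n)$ from both ends of $B_i$. So $P\cap B$ contains a ball of that radius within the affine hull of $P$, and the lemma follows. ∎

A *circuit* is a nonzero integer vector in $\ker A$ with minimal support and coprime entries. Its entries are at most $\Delta$ in absolute value. Every real $v\in\ker A$ is a sum of positive multiples $\lambda_jg_j\sqsubseteq v$ of circuits (see [4, Section 3.2]).

**Lemma 13 (Fixing a coordinate).** *Let $P':=\{x\in P\mid x_i=t\}$ be nonempty, and suppose that some optimum $y$ of $P$ has $|y_i-t|\le\omega$. Then every optimum $y'$ of $P'$ is within $\ell_\infty$-distance $\Delta\omega$ of an optimum of $P$.*

*Proof.* Decompose $y-y'$ into circuits as above, and let $h$ be the sum of the terms with nonzero $i$-th entry. Their multipliers sum to at most $\omega$, so $\|h\|_\infty\le\Delta\omega$. Since $y-h\in P'$, we have $f(y-h)\ge f(y')$. Lemma 6 gives $f(y'+h)\le f(y)$, and $y'+h\in P$. ∎

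### 3.2 Locating One Coordinate

Let $B(z,r)$ denote a Euclidean ball. All numerical data in the next statement are rational.

**Proposition 14 (Ellipsoid method [6, Theorem 3.2.1 and Sections 4.3–4.4]).**

*(a) Given $d,R,\eta$, the central-cut method poses polynomially many queries $(z,\delta)$ of polynomial length, where $z\in\mathbb Q^d$ and $\delta>0$, in polynomial oracle time. If each is answered by a vector $c$ with $\|c\|_\infty=1$, then the set of $x\in B(0,R)$ satisfying all inequalities $cx\le cz+\delta$ has volume at most $\eta$.*

*(b) Let a convex body $K\subseteq\mathbb R^d$ be given by a membership oracle, a ball inside it, and a ball containing it. In polynomial oracle time one can approximate the maximum of a linear function on $K$ within $\delta$. Given $v$, one can also either assert $\operatorname{dist}(v,K)\le\delta$ or find $c$ with $\|c\|_\infty=1$ and $cx\le cv+\delta$ on $K$.*

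In [6], the guarantees in (b) refer to points slightly inside $K$. The known inner ball extends them to all of $K$ after decreasing the tolerance. For $d=1$, bisection suffices.

**Lemma 15 (Localization).** *If $d:=\dim P\ge1$, then in time polynomial in $\langle A,b,l,u,\omega\rangle$ one can find either an optimum of $P$, or a free coordinate $i$ and an interval of length $\omega$ containing $y_i$ for every optimum $y$.*

*Proof.* By linear programming, find the free coordinates. Choose $d$ of them that project the affine hull of $P$ bijectively onto $\mathbb R^d$, and identify $P$ with its image. By Cramer's rule, the linear part of the inverse projection has entries at most $\Delta$ in absolute value. Compute a ball inside $P$ and a ball $B(0,R)$ containing it. Run Proposition 14(a) with $\eta:=(\omega/(4n^3\Delta))^d$, answering a query $(z,\delta)$ as follows.

If $z\notin P$, return the normal of a violated constraint. Otherwise shrink the inner ball towards $z$ to obtain $z'$ and $r>0$ of polynomial length with

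$$B(z',4r)\subseteq P\cap B(z,\delta/(2d)).$$

Let $v$ maximize $f$ among the $2d$ points $z'\pm re_j$, and put $K_v:=\{x\in P\mid f(x)\le f(v)\}$. This level set contains $B(z',r/d)$, and membership in it takes one comparison.

If $f(z')=f(v)$, then $f$ attains its maximum over this ball at the center. It is then constant on the ball, so $z'$ is an optimum and we stop.

Otherwise $f(z')<f(v)$, and by convexity $v':=z'+2(v-z')$ lies outside $K_v$. The point $v'':=z'+4(v-z')$ then has distance more than $r/d$ from $K_v$. Indeed, if $v''+h\in K_v$ with $\|h\|_2\le r/d$, then $v'$ would be the midpoint of $v''+h$ and $z'-h\in K_v$. Apply Proposition 14(b) to $v''$ with tolerance $\min\{r/d,\delta/2\}$. It returns $c$ with

$$cx\le cv''+\delta/2\le cz+\delta\qquad(x\in K_v),$$

and we answer the query with $c$.

The sets $K_v$ are nested. At the end, let $K$ be the smallest of them, or $P$ if none was constructed. All the inequalities hold on $K$, so its volume is at most $\eta$.

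If every free coordinate had range at least $\omega/2$ on $K$, then by Lemma 12 the image of $K$ would contain a cube of side $\omega/(2n^3\Delta)$. This cube has volume greater than $\eta$. So some free coordinate has range less than $\omega/2$. Approximating the minimum and maximum of each free coordinate on $K$ within $\omega/8$, by Proposition 14(b), gives the required coordinate and interval. ∎

### 3.3 The Proof

*Proof of Theorem 2.* Check feasibility by linear programming, and let $\omega:=1/\lceil n\Delta/\varepsilon\rceil$. While $P$ is not a point, apply Lemma 15, and stop if it returns an optimum. Otherwise take an integer multiple of $\omega$ in the returned interval, and let $t$ be the value nearest to it that $x_i$ attains on $P$. Every optimum satisfies $|y_i-t|\le\omega$. Set $l_i:=u_i:=t$, which lowers the dimension.

After at most $n$ stages we have an optimum of the last polytope. Applying Lemma 13 backwards shows that it is within $n\Delta\omega\le\varepsilon$ of an optimum of the original one.

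Each $t$ is a multiple of $\omega$ or a coordinate of a vertex of the current polytope. Hence a common denominator of $\omega$ and the bounds grows by a factor of at most $\Delta$ per stage, and all stages have inputs of polynomial length. ∎

## 4 Applications

### 4.1 A Number of Calls Depending Only on the Matrix

We use the proximity theorem of Hochbaum and Shanthikumar [8]: if (IP) is feasible, then every optimum of the relaxation is within $\ell_\infty$-distance $n\Delta$ of an optimum of (IP).

*Proof of Corollary 3.* Compute a $1$-accurate solution $\bar x$ of the relaxation by Theorem 2, and an integer solution $z$ of $Az=b$ by the Hermite normal form. If either does not exist, (IP) is infeasible.

Express $z-\bar x$ in a basis of $\ker A$ consisting of circuits. Subtract from $z$ the combination given by the integer parts of the coefficients. Now $\|z-\bar x\|_\infty\le n\Delta$.

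Let $B$ be the box of integer points within distance $n\Delta+1$ of $\bar x$, and let $Q:=B\cap[l,u]$. If (IP) is feasible, then $Q$ contains an optimum. Starting from $z\in B$, find a point of $S(Q)$ or detect infeasibility as in Section 2.1, with $B$ as the outer box. Then apply Theorem 1 to $Q$. Both boxes have sides at most $2n\Delta+2$. ∎

### 4.2 Augmentation and Optimization

An initial feasible point can be found with polynomially many calls that do not involve $f$ [4, Section 2.1]. Conversely, (AugIP) is solved by minimizing $h\mapsto f(x+\lambda h)$ over the feasible integer $h\in\ker A$, which is an instance of (IP). Theorem 1 therefore gives the following.

**Corollary 16.** *For every class of matrices, (IP) and (AugIP) with objectives given by comparison oracles are polynomial-time equivalent, with no measure of the objective counted in the input length.*

In particular, the bound on the objective values can be deleted from the input of the theorem of [7], where $\mathcal G(A)$ is listed explicitly.

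Objectives with exponentially long values and easy comparisons arise in fair allocation.

**Corollary 17 (Lexicographic min-max).** *Let $r_1,\dots,r_n\colon\mathbb Z\to\mathbb Z$ be polynomial-time computable, each either convex or strictly monotone. With an (AugIP) oracle for $A$, one can find in polynomial oracle time a feasible $x$ for which the vector $(r_i(x_i))_i$, sorted in decreasing order, is lexicographically smallest.*

*Proof.* Each $f_i(t):=(n+1)^{r_i(t)}$ is convex on the integers and extends to $\mathbb R$ by linear interpolation. Comparing $\sum_if_i$ at two integer points amounts to comparing the sorted vectors. Apply Corollary 16. ∎

## 5 Lower Bounds

### 5.1 Greedy Augmentation

**Theorem 18 (Greedy lower bound).** *There is a totally unimodular $2\times5$ matrix $A$ such that, for every $N$, some instance of (IP) and some starting point require $2N$ steps when each step is the best feasible $\lambda g$ with $\lambda\in\mathbb N$ and $g\in\mathcal G(A)$.*

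*Proof.* Consider

$$\min\ \sum_{j=1}^2\big(16^{x_j}+4\cdot16^{y_j}\big)\quad\text{subject to}\quad x_j-y_j-z=0,\quad0\le x_j,y_j\le N\ \ (j=1,2),\quad0\le z\le1.$$

The matrix is totally unimodular, and the unique optimum is $0$. Up to sign, a Graver element either raises $x_j$ and $y_j$ by one for a single $j$, or raises $z$ by one and, for each $j$, raises $x_j$ or lowers $y_j$ by one.

Start at $x_j=y_j=N$, $z=0$. Consider a state with $x_1=x_2=t\ge1$ and $y_1=y_2=t-z$. For each $j$, the two terms of the objective equal $\mu$ and $4\mu$ in some order, where $\mu=16^t$ if $z=0$ and $\mu=4\cdot16^{t-1}$ if $z=1$.

A step that keeps $z$ affects one index $j$ and gains less than $5\mu$. A step that changes $z$ has $\lambda=1$. The unique best such step lowers the variable of the larger term for both $j$, and gains $2\cdot4\mu\cdot\frac{15}{16}=7.5\mu$. So the algorithm alternately lowers both $y_j$ and both $x_j$ by one, and takes $2N$ steps. ∎

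### 5.2 Approximate Augmentation

Undoing a cut uses the fact that the answer to (AugIP) is at least as good as every Graver step. We show that no approximation guarantee can replace this.

For $0<\theta\le1/2$, a *$\theta$-oracle* receives a box $Q$, a point $x\in S(Q)$, and an explicitly given function $\varphi$. It returns a point of $S(Q)$ whose gap with respect to $f+\varphi$ is at most $\theta$ times that of $x$. If $x$ is not optimal, the resulting step is in particular a halfling.

**Theorem 19 (Approximation lower bound).** *For every $k\ge1$ there are $A,b,l,u$ with $n=2k$ variables and entries at most $4^k$ in absolute value, with the following property. For every $\theta$, any deterministic algorithm that solves (IP) using a $\theta$-oracle and exact evaluations of the $f_i$ at integers needs at least $2^k-1$ queries on some separable convex $f$.*

*Proof.* Let $v^1:=(1,2,\dots,2^{k-1})$. For $2\le j\le k$, define $v^j\in\mathbb Z^k$ by

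$$v^j_i:=2^{i+j-2}\ \ (i<j),\qquad v^j_j:=-\sum_{i<j}4^{i-1},\qquad v^j_i:=0\ \ (i>j).$$

These $k$ vectors are pairwise orthogonal. Take variables $z\in\{0,1\}^k$ and $\xi\in[-4^k,4^k]^k$, with constraints $\xi_j=v^jz$. The $2^k$ feasible points correspond bijectively to the values $\xi_1\in\{0,\dots,2^k-1\}$. For $h\colon\mathbb Z\to[0,\|v^1\|_2^{-2}]$, put

$$f(\xi,z):=\sum_j\frac{\xi_j^2}{\|v^j\|_2^2}-\sum_iz_i+h(\xi_1).$$

The summand in $\xi_1$ has nonnegative second differences, so linear interpolation makes $f$ separable convex. By orthogonality, the first sum equals $\|z\|_2^2=\sum_iz_i$ at feasible points. Hence $f=h(\xi_1)$ there.

An adversary sets $h=0$ outside $\{0,\dots,2^k-1\}$. It maintains positive values of $h$ for some feasible points and a threshold $\eta>0$, initially $\|v^1\|_2^{-2}$. Its invariant is that all previous answers are valid for every completion of $h$ with values in $[0,\eta]$.

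When an unassigned value is evaluated, it is set to $\eta$. On an oracle query $(Q,x,\varphi)$, the adversary first assigns $\eta$ to $x$ if $x$ is unassigned. Let $F$ be $f+\varphi$ with all unassigned values set to zero. Let $y$ minimize $F$ on $S(Q)$, and put $\gamma:=F(x)-F(y)$.

If $\gamma=0$, the adversary returns $x$, which is optimal under every completion. Otherwise it returns $y$ and lowers $\eta$ to at most $\theta\gamma/2$. Under every completion, $y$ then has gap at most $\eta$ and $x$ has gap at least $\gamma-\eta\ge\gamma/2$. So the answer is valid.

Each query assigns at most one value. After at most $2^k-2$ queries, some unassigned point differs from the algorithm's output. Give it the value $0$, and give all other unassigned points the value $\eta$. It is then the unique optimum, and the output is wrong. ∎
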